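# A non-crossing theorem for pseudospectra of random real matrices

Claude

*Autonomous unpublished manuscript*

The pseudospectra of a matrix $M$ are the sublevel sets of the smallest singular value of $M-zI$, and the analysis of pseudospectral algorithms often assumes that this singular value is simple. A dimension count supports the assumption, but it gives no bound on the gaps and says nothing about matrices with entries in a finite set. We consider $M=A+n^{-1/2}X$, where $A$ is a real $n$-by-$n$ matrix of bounded norm and $X$ has independent, identically distributed, real subgaussian entries of mean zero and variance one, such as random signs. For large $n$ we prove that, with probability at least $1-\exp(-n^c)$, all singular values of $M-zI$ are simple for every complex $z$ simultaneously. With probability at least $1-1/n$ they are separated, uniformly in $z$, by a fixed inverse power of $n$. The main step is a level repulsion estimate that is quadratic at each real shift and cubic at each non-real shift, up to a polynomial factor in $n$ and an additive error $\exp(-n^c)$. It follows that, with high probability, the regularity hypothesis for quadratic convergence of the criss-cross algorithm holds for all $\epsilon>0$ at once.

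*Keywords:* pseudospectrum; singular value; avoided crossing; level repulsion; random sign matrix; Littlewood–Offord theory; criss-cross algorithm.

## 1. Introduction

The robust stability of a system $\dot p=Mp$ is governed by the pseudospectra
$$\{z\in\mathbf C:\sigma_{\min}(M-zI)\le\epsilon\}.$$
Where the smallest singular value is simple and positive, it depends analytically on the real and imaginary parts of $z$. Where it meets another singular value, the boundary of the pseudospectrum can have corners; see Boulton & Lancaster (2007) on such 'fault points'.

The distinction matters for the criss-cross algorithm of Burke *et al.* (2003), which computes the largest real part of a point in the pseudospectrum. Both its test for crossing zeros and its quadratic convergence theorem assume simplicity. Those authors support the assumption with the dimension count of von Neumann & Wigner (1929). They expect a generic complex matrix to have only simple singular values under every complex shift. For a generic real matrix they make a weaker prediction, concerning the smallest singular value along one fixed level curve.

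A dimension count does not say how close the singular values come to each other. Nor does it apply to matrices with entries in a finite set, since an exceptional hypersurface could contain them all. Our aim in this paper is to prove the stronger of the two predictions for real random matrices, quantitatively, and without assuming that the entries have a density.

Fix a real subgaussian random variable $\xi$ with mean zero and variance one, and a constant $K_0$. Let
$$M=A+n^{-1/2}X,\tag{1.1}$$
where $A$ is a deterministic real $n$-by-$n$ matrix with $\|A\|\le K_0$, and the entries of $X$ are independent copies of $\xi$. Writing $\sigma_1\ge\dots\ge\sigma_n$ for singular values, define
$$\operatorname{gap}(z)=\min_{1\le j<n}\big(\sigma_j(M-zI)-\sigma_{j+1}(M-zI)\big).$$
Our main result, Theorem 6.2, states that for large $n$ and $0<t\le1$,
$$\mathbf P\Big\{\inf_{z\in\mathbf C}\operatorname{gap}(z)\le t\Big\}\le n^C\,t\log(2/t)+\exp(-n^c).\tag{1.2}$$

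For discrete entries, simplicity is a delicate question even for a single matrix. Tao & Vu (2017) proved that random symmetric matrices have simple spectrum. Nguyen *et al.* (2017) and Campos *et al.* (2024) bounded the probability of a gap below $t$ between adjacent eigenvalues, with linear dependence on $t$. The corresponding conjecture for the singular values of a random sign matrix (see Vu, 2021) was proved by Han (2025) and by Christoffersen *et al.* (2025). That is the case $A=0$, $z=0$ of our question. Separation of the *eigenvalues* of non-Hermitian random matrices is a different problem, studied for example by Luh & O'Rourke (2021) and Banks *et al.* (2023).

A bound linear in $t$ cannot be summed over the shifts, because a $t$-net of a disc has about $t^{-2}$ points. We need an exponent larger than two. Repulsion estimates with the Gaussian exponents are known for Wigner matrices with smooth entry distributions (Erdős *et al.*, 2010), but we know of none for discrete entries at the very small scales required here. Theorem 5.4 supplies one. For $z$ in a fixed disc it reads
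$$\mathbf P\{\operatorname{gap}(z)\le t\}\le n^C\,t^2\min\Big\{1,\frac t{|\operatorname{Im}z|}\Big\}+\exp(-n^c).\tag{1.3}$$
The exponents, two on the real axis and three off it, are the codimensions of von Neumann and Wigner. Because of the factor $n^C$, this does not improve the earlier bounds near the mean spacing. Its strength is at polynomially smaller scales.

The proof shows that a small gap imposes a complex linear condition and a real quadratic condition on one column of $X$. We prove that the probabilities of these conditions essentially multiply. For this we need to know that solutions of the singular vector equations stay away from the integer lattice, which we deduce from a volume inequality that does not involve $z$.

Several tools come from earlier work. Deleting a column and using interlacing follows Tao & Vu (2017) and Nguyen *et al.* (2017). Counting vectors at the first scale where they approach the lattice is the least common denominator method of Rudelson & Vershynin (2008). The need to track the area spanned by the real and imaginary parts of a vector appears in Rudelson & Vershynin (2016). Decoupling of quadratic forms was used for random matrices by Costello *et al.* (2006) and Vershynin (2014).

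## 2. Small-ball estimates

Throughout, $M$ is given by (1.1). The positive constants $C$ and $c$ depend only on $K_0$ and the law of $\xi$, and may change from line to line. We always take $n$ sufficiently large in terms of the same data. The notation $f\lesssim g$ means $f\le n^Cg$, so it hides *polynomial* factors. We set
$$L=n^{1/200},\qquad T=e^L,\qquad m=\lfloor n/L^2\rfloor .$$
We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. Index sets used as subscripts select subvectors or submatrices. For $a\in\mathbf R^k$, the distance from $a$ to $\mathbf Z^k$ is $\operatorname{dist}(a)$. The letter $\chi$ denotes a vector of independent copies of $\xi$.

Let $\xi'$ be an independent copy of $\xi$. Choose $0<\rho_1<1<\rho_2$ so that $|\xi-\xi'|/2\pi$ lies in $[\rho_1,\rho_2]$ with positive probability, and let $\rho$ denote this variable conditioned on that event. Fix a function $\psi\ge0$, with $\psi\ge1$ on $[-1,1]$, of the form
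$$\psi(a)=\int\hat\psi(\theta)e^{\mathrm i\theta a}\,d\theta,$$
where $\hat\psi$ is bounded and vanishes for $|\theta|>1/(2\rho_2)$. A multiple of a Fejér kernel will do. For a vector $a$, put $\Psi(a)=\prod_j\psi(a_j)$.

LEMMA 2.1 (linear forms) There is a constant $c_0>0$ such that, for every $a\in\mathbf R^k$,
$$|\mathbf E\,e^{\mathrm ia^T\chi}|\le\mathbf E_\rho\exp\big(-c_0\operatorname{dist}(\rho a)^2\big).\tag{2.1}$$
For a real $k$-by-$l$ matrix $U$ with $l\le4$, and $\tau>0$, define
$$F(U,\tau)=\tau^l\int_{\|\theta\|\le1/\tau}\exp\big(-c_0\operatorname{dist}(U\theta)^2\big)\,d\theta .$$
Then, for every $b\in\mathbf R^l$,
$$\mathbf P\{\|U^T\chi-b\|_\infty\le\tau\}\le\mathbf E\,\Psi\big((U^T\chi-b)/\tau\big)\le CF(U,\tau).\tag{2.2}$$

*Proof.* The characteristic function $\varphi$ of $\xi$ satisfies $|\varphi|\le\exp(-(1-|\varphi|^2)/2)$ and
$$1-|\varphi(a_j)|^2=\mathbf E\big(1-\cos((\xi-\xi')a_j)\big)\ge c\,\mathbf E_\rho\operatorname{dist}(\rho a_j)^2 .$$
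Multiplying over $j$ and applying Jensen's inequality gives (2.1). For (2.2), insert the Fourier representation of $\Psi$, apply (2.1), and change variables to absorb $\rho$. □

The next lemma lets us add a nonlinear condition without losing any of the strength of (2.2).

LEMMA 2.2 (adding a condition) In the same setting, let $Q$ be a real polynomial on $\mathbf R^k$ and let $\Theta>0$, $\beta\ge0$. Suppose that
$$|\mathbf E\,e^{\mathrm i(\theta Q(\chi)+a^T\chi)}|\le\beta\quad\text{for all }a\in\mathbf R^k\text{ and }\Theta\le|\theta|\le1/\tau .$$
Then
$$\mathbf P\{\|U^T\chi-b\|_\infty\le\tau,\ |Q(\chi)|\le\tau\}\le C\min\{1,\tau\Theta\}F(U,\tau)+C\beta .$$

*Proof.* The bound $CF(U,\tau)$ follows from (2.2). With $\Psi_0=\Psi((U^T\chi-b)/\tau)$, the probability is also at most
$$\mathbf E\big[\Psi_0\,\psi(Q/\tau)\big]=\tau\int\hat\psi(\tau\theta)\,\mathbf E\big[\Psi_0e^{\mathrm i\theta Q}\big]\,d\theta .$$
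For $|\theta|\le\Theta$, the expectation in the integrand has modulus at most $\mathbf E\Psi_0\le CF(U,\tau)$, since $\Psi_0\ge0$. For the remaining $\theta$ in the support, the Fourier representation of $\Psi_0$ bounds it by $C\beta$. □

Call a set $S\subset\{1,\dots,n\}$ *small* if $|S|\le14n/L$. Given such a set, write $R$ for its complement, $N=|R|$, and
$$B=M_{RR},\qquad\Gamma=\big[\,M_{RS}\ \ (M_{SR})^T\,\big].$$
Let $\Pi$ be the orthogonal projector of $\mathbf R^N$ whose kernel is the range of $\Gamma$. This kernel has dimension at most $28n/L$. Notice that $\Pi$ is independent of $B$.

LEMMA 2.3 (thin submatrices) There is a constant $K\ge1$ such that, with probability at least $1-e^{-cn}$, we have $\|M\|\le K$, and $\|\Gamma\phi\|\ge c\|\phi\|$ for every small $S$ and every real $\phi$.

*Proof.* The norm bound is standard (Vershynin, 2018, Theorem 4.4.5). Fix $S$ and a unit vector $\phi$. The coordinates of $\sqrt n\,\Gamma\phi$ are independent, with variance one and bounded fourth central moment. By the Paley–Zygmund inequality, each has modulus at least $1/2$ with probability at least $c$. Hence $\|\Gamma\phi\|\ge c$ except with probability $e^{-cn}$. When $\|M\|\le K$, it suffices to check this on a net of $C^{|S|}$ unit vectors. There are $e^{o(n)}$ choices of $S$ and of a point in its net. □

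## 3. A volume inequality

For a real matrix $Z$ with $k$ columns, define
$$\operatorname{vol}(Z)=\det(I+Z^TZ)^{1/2}.$$
Fischer's inequality and the usual bounds for singular values of products give
$$\operatorname{vol}[Z_1\ Z_2]\le\operatorname{vol}(Z_1)\operatorname{vol}(Z_2),\qquad
\operatorname{vol}(WZ),\ \operatorname{vol}(ZW)\le\max\{1,\|W\|\}^k\operatorname{vol}(Z).\tag{3.1}$$

DEFINITION 3.1 (resonance) A vector $\theta\in\mathbf R^2$ is a *resonance* of the real $N$-by-$2$ matrix $U$ if
$$\operatorname{dist}(U\theta)\le L^2\quad\text{and}\quad\|U\theta\|\ge3L^2 .$$
We call $U$ *non-resonant* if $\|U\|_F\le T$ and $U$ has no resonance with $\|\theta\|<1$.

We shall show that, for non-resonant $U$ and $V$, the matrix $\Pi[U\ V\ B^TU\ BV]$ cannot have volume much smaller than $\operatorname{vol}(U)\operatorname{vol}(V)$. The proof compares a probability with a covering number. In the next two lemmas the small set $S$ is fixed.

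LEMMA 3.2 (one pair) For fixed non-resonant $U$ and $V$, and fixed $N$-by-$2$ matrices $P_1$ and $P_2$,
$$\mathbf P\{\|B^TU-P_1\|_F\le12K,\ \|BV-P_2\|_F\le12K\}\le C^n\Big(\frac{L^8}{\operatorname{vol}(U)\operatorname{vol}(V)}\Big)^N .$$

*Proof.* Form a set $J\subset R$ by including each index independently with probability $1/L$, and let $U_J$ consist of the corresponding rows of $U$. Each coordinate of $U\theta$ is within $1/2$ of an integer, so multiplying over the coordinates gives
$$\mathbf E_J\exp\big(-c_0\operatorname{dist}(U_J\theta)^2\big)\le\exp\big(-c\operatorname{dist}(U\theta)^2/L\big).$$
For $\|\theta\|<1$, either the right-hand side is at most $e^{-cL^3}$, or $\theta$ lies in the ellipse $\|\theta\|^2+\|U\theta\|^2\le10L^4$. This ellipse has area $10\pi L^4/\operatorname{vol}(U)$. Since $\operatorname{vol}(U)\le1+T^2$, we obtain $\mathbf E_JF(U_J,1)\le CL^4/\operatorname{vol}(U)$. The same holds for $V$. By Markov's inequality we can therefore fix $J$ with
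$$|J|\le4n/L,\qquad F(U_J,1)\le\frac{CL^4}{\operatorname{vol}(U)},\qquad F(V_J,1)\le\frac{CL^4}{\operatorname{vol}(V)} .$$

Condition on the entries of $B$ with neither index in $J$. For $j\in R\setminus J$, let $Y_j$ and $Y_j'$ be the $j$th rows of $\sqrt n(B^TU-P_1)$ and $\sqrt n(BV-P_2)$. They depend on $X_{Jj}$ and $X_{jJ}$ respectively, so these $2(N-|J|)$ vectors are independent. Tiling the plane by squares and using (2.2), we find
$$\mathbf E\,e^{-\|Y_j\|^2}\le CF(U_J,1),\qquad\mathbf E\,e^{-\|Y_j'\|^2}\le CF(V_J,1).$$
On the event in question, $\sum_j(\|Y_j\|^2+\|Y_j'\|^2)\le Cn$. Its probability is thus at most
$$e^{Cn}\Big(\frac{CL^8}{\operatorname{vol}(U)\operatorname{vol}(V)}\Big)^{N-|J|}.$$
Finally, $(\operatorname{vol}(U)\operatorname{vol}(V))^{|J|}\le(1+T^2)^{8n/L}\le C^n$. □

LEMMA 3.3 (covering) Fix $\Pi$ and $D>0$. The real $N$-by-$8$ matrices $Z$ with $\|Z\|_F\le T^2$ and $\operatorname{vol}(\Pi Z)\le D$ can be covered by at most $C^nD^N$ Frobenius balls of radius $3$. Those whose first column also satisfies
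$$\operatorname{dist}(Z_1)\le L^2,\qquad\|\Pi Z_1\|\ge n^{1/4}\tag{3.2}$$
can be covered by at most $C^n(DL^2n^{-1/4})^N$ such balls.

*Proof.* Gram–Schmidt orthogonalization of the vectors $(\Pi Z_i,e_i)\in\mathbf R^N\times\mathbf R^8$ shows that $\operatorname{vol}(\Pi Z)=d_1\cdots d_8$, where
$$d_i^2=\min_{a\in\mathbf R^{i-1}}\Big(1+\|a\|^2+\Big\|\Pi\Big(Z_i-\sum_{j<i}a_jZ_j\Big)\Big\|^2\Big).$$
Fix powers of two $D_i$ with $d_i\le D_i<2d_i$. There are at most $(CL)^8$ choices, and $\prod D_i\le2^8D$.

We approximate the columns in order, each to within distance one. Suppose that approximations $Z_j'$ have been chosen for $j<i$. The minimizing $a$ has norm at most $D_i$. Round it to a point $a'$ of $T^{-2}\mathbf Z^{i-1}$, for which there are at most $T^C$ choices. Then
$$\Big\|\Pi\Big(Z_i-\sum_{j<i}a_j'Z_j'\Big)\Big\|\le CD_i,\qquad\|(I-\Pi)Z_i\|\le T^2 .$$
The vectors $Z_i$ satisfying these inequalities are covered by $(CD_i)^N(CT^2)^{28n/L}\le C^nD_i^N$ unit balls. Multiplying over $i$ proves the first statement.

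Under (3.2) we treat the first column differently. The unit cube centred at a lattice point nearest to $Z_1$ lies in the set
$$\{\zeta:\|\Pi\zeta\|\le D_1+\sqrt n,\ \|(I-\Pi)\zeta\|\le2T^2\}.$$
This set has Lebesgue measure at most $C^n(1+D_1/\sqrt n)^N\le C^n(D_1n^{-1/4})^N$, because $D_1\ge n^{1/4}$. That bounds the number of possible lattice points. The ball of radius $L^2$ about each of them is covered by $(3L^2)^N$ unit balls. The other columns are treated as before. □

THEOREM 3.4 (volume inequality) With probability at least $1-e^{-cn}$, the following hold for every small $S$ and all non-resonant $U$ and $V$, where $Z=[U\ V\ B^TU\ BV]$.

(a) We have $\operatorname{vol}(\Pi Z)\ge L^{-9}\operatorname{vol}(U)\operatorname{vol}(V)$.

(b) If, for $W=U$ or $W=V$, some unit vector $\theta$ satisfies $\operatorname{dist}(W\theta)\le L^2$ and $\|\Pi W\theta\|\ge n^{1/4}$, then $\operatorname{vol}(\Pi Z)\ge L\operatorname{vol}(U)\operatorname{vol}(V)$.

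*Proof.* By Lemma 2.3 it suffices to bound the probability of a failure with $\|M\|\le K$. In that case $\|Z\|_F\le T^2$. Fix $S$, condition on $\Gamma$, and fix a power of two $D$ with $D\le\operatorname{vol}(U)\operatorname{vol}(V)<2D$.

For (a), take the cover of Lemma 3.3 with volume bound $2L^{-9}D$. From each ball, whenever possible, choose a matrix $[U_0\ V_0\ P_1\ P_2]$ with $U_0,V_0$ non-resonant and $\operatorname{vol}(U_0)\operatorname{vol}(V_0)\ge D$. These choices do not depend on $B$. A violating $Z$ is within distance $6$ of one of them, and then $\|B^TU_0-P_1\|_F$ and $\|BV_0-P_2\|_F$ are at most $12K$. By Lemma 3.2, this has probability at most
$$C^n(L^{-9}D)^N(L^8/D)^N=C^nL^{-N}.$$

For (b), multiplying $W$ on the right by an orthogonal matrix preserves non-resonance and all the volumes. We may therefore take $\theta=e_1$, and reorder the columns of $Z$ so that (3.2) holds. The second cover of Lemma 3.3, with volume bound $2LD$, now gives probability at most $C^n(L^{11}n^{-1/4})^N\le C^nL^{-N}$.

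There are at most $2^n$ choices of $S$ and $CL$ choices of $D$. Since $N\ge n/2$ and $L\to\infty$, the total is at most $e^{-n}$. □

## 4. Singular vectors and the integer lattice

For $z=x+\mathrm iy$, define two weights in $[0,1]$:
$$d(z)=\frac{1+|x|}{1+|z|},\qquad w(z)=\frac{|y|}{1+|z|}\,d(z).$$
They record where singular vectors can be real. This happens on the real axis, where $w=0$. It can also happen in the limit $z\to\pm\mathrm i\infty$, where $d\to0$ and the problem reduces to one for the skew-symmetric part of $M$.

We consider the singular vector equations with a few coordinates omitted:
$$(M^Tu)_j=\bar zu_j+sv_j,\qquad(Mv)_j=zv_j+su_j\qquad(j\notin S_0).\tag{4.1}$$

THEOREM 4.1 (lattice avoidance) There is a constant $C_1$ such that, with probability at least $1-e^{-cn}$, the matrix $M$ satisfies $\|M\|\le K$ and has the following property. Let $z\in\mathbf C$ and $s\ge0$ with $|s-|z||\le K+1$. Let $|S_0|\le m$, and let $u,v\in\mathbf C^n$ solve (4.1), with $\|u\|,\|v\|\le T$. Then
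$$\operatorname{dist}\big((\operatorname{Re}u)_{S_0^c}\big)\le L^2\quad\Longrightarrow\quad\|\operatorname{Re}u\|+w(z)\|\operatorname{Im}u\|\le n^{C_1}.\tag{4.2}$$

*Proof.* Assume the conclusions of Lemma 2.3 and Theorem 3.4. The rest of the argument is deterministic. We repeatedly use the following fact, which is clear after simultaneous diagonalization: if positive definite quadratic forms on $\mathbf R^k$ satisfy $q\le\gamma q'$, then
$$q\ge\gamma^{1-k}\,\frac{\det q}{\det q'}\,q'.\tag{4.3}$$

*Step 1: removing heavy coordinates.* Starting with $S=S_0$, put
$$U=[\operatorname{Re}u_R\ \ \operatorname{Im}u_R],\qquad V=[\operatorname{Re}v_R\ \ \operatorname{Im}v_R].$$
We enlarge $S$ until, for both $W=U$ and $W=V$,
$$\|W_J\theta\|^2\le\tfrac12\big(\|\theta\|^2+\|W\theta\|^2\big)\quad\text{for all }\theta\text{ and all }J\subset R\text{ with }|J|\le m.\tag{4.4}$$
If a set $J$ violates this condition, move it into $S$. This at least halves $\operatorname{vol}(W)^2$ and does not increase the other volume. Since $1\le\operatorname{vol}(U)^2\operatorname{vol}(V)^2\le(1+T^2)^4$, the process ends within $13L$ steps. The final set $S$ is therefore small.

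Any resonance $\theta$ of $W$ with $\|\theta\|\le1$ now satisfies
$$\|W\theta\|\ge\sqrt m/2.\tag{4.5}$$
Otherwise at most $m$ coordinates of $W\theta$ exceed $1/2$ in modulus, and (4.4) gives $\operatorname{dist}(W\theta)^2\ge(9L^4-1)/2>L^4$.

*Step 2: an upper bound on the volume.* Put
$$a=\Pi u_R,\qquad b=\Pi v_R,\qquad p=\Pi B^Tu_R,\qquad q=\Pi Bv_R .$$
By the volume of a list of complex vectors we mean the volume of the matrix of their real and imaginary parts. Thus $\operatorname{vol}(\Pi Z)=\operatorname{vol}(a,b,p,q)$. Since $\Pi\Gamma=0$, equations (4.1) give
$$p=\bar za+sb,\qquad q=zb+sa .$$
Call $z$ *near* if $|z|\le2K+3$, and *far* otherwise. For near $z$ these coefficients are bounded, so (3.1) yields
$$\operatorname{vol}(\Pi Z)\le C\operatorname{vol}(a,b)\le C\operatorname{vol}(\Pi U)\operatorname{vol}(\Pi V).\tag{4.6}$$
For far $z$ we have $|z|/2\le s\le3|z|/2$. The numbers $1/s$, $z/s$ and $\kappa=(s^2-|z|^2)/s$ are then bounded, and
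$$b=\frac1sp-\frac{\bar z}sa,\quad q=\frac zsp+\kappa a,\qquad a=\frac1sq-\frac zsb,\quad p=\frac{\bar z}sq+\kappa b.\tag{4.7}$$
Hence
$$\begin{aligned}\operatorname{vol}(\Pi Z)&\le C\operatorname{vol}(a,p)\le C\operatorname{vol}(\Pi U)\operatorname{vol}(U),\\ \operatorname{vol}(\Pi Z)&\le C\operatorname{vol}(b,q)\le C\operatorname{vol}(\Pi V)\operatorname{vol}(V).\end{aligned}\tag{4.8}$$
In both cases,
$$\operatorname{vol}(\Pi Z)^2\le C\operatorname{vol}(\Pi U)\operatorname{vol}(\Pi V)\operatorname{vol}(U)\operatorname{vol}(V).\tag{4.9}$$
The equations are homogeneous, so (4.9) also holds for $\tau U,\tau V,\tau Z$, for every $\tau>0$.

*Step 3: there is no resonance with $\|\theta\|\le1$.* Suppose otherwise. Among the resonances of $U$ and $V$, choose one of least norm $\tau\in(0,1]$. Call it $\theta$, and let $W\in\{U,V\}$ be the matrix it belongs to. Then $\tau U$ and $\tau V$ are non-resonant. Theorem 3.4(a) and (4.9) give $\operatorname{vol}(\tau\Pi W)\ge cL^{-18}\operatorname{vol}(\tau W)$. By (4.3) and (4.5),
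$$1+\|\Pi W\theta\|^2\ge cL^{-36}\|W\theta\|^2\ge cnL^{-38},$$
so $\|\Pi W\theta\|\ge n^{1/4}$. Theorem 3.4(b), applied with the unit vector $\theta/\tau$, now gives
$$\operatorname{vol}(\tau\Pi Z)\ge L\operatorname{vol}(\tau U)\operatorname{vol}(\tau V).$$
This contradicts (4.9).

In particular $U$ and $V$ are non-resonant, so
$$\operatorname{vol}(U)\operatorname{vol}(V)\lesssim\operatorname{vol}(\Pi Z).\tag{4.10}$$
Define two norms on the real vector space $\mathbf C$ by
$$\nu_u(\lambda)^2=|\lambda|^2+\|\operatorname{Re}(\lambda u_R)\|^2,\qquad\nu_v(\lambda)^2=|\lambda|^2+\|\operatorname{Re}(\lambda v_R)\|^2 .$$
These quadratic forms have determinants $\operatorname{vol}(U)^2$ and $\operatorname{vol}(V)^2$. Since $e_1$ is not a resonance of $U$, the hypothesis in (4.2) implies $\nu_u(1)\le4L^2$. It therefore suffices to prove
$$\nu_u(\mathrm iw(z))\lesssim\nu_u(1),\qquad\|\operatorname{Re}(\lambda u_S)\|\lesssim\nu_u(\lambda)\quad\text{for all }\lambda\in\mathbf C,\tag{4.11}$$
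and then to take $\lambda=1$ and $\lambda=\mathrm iw(z)$.

*Step 4: near shifts.* The form $|\lambda|^2+|\mu|^2+\|\operatorname{Re}(\lambda a+\mu b)\|^2$ is at most $2(\nu_u(\lambda)^2+\nu_v(\mu)^2)$, and its determinant is $\operatorname{vol}(a,b)^2$. By (4.3), (4.6) and (4.10),
$$\nu_u(\lambda)+\nu_v(\mu)\lesssim|\lambda|+|\mu|+\|\operatorname{Re}(\lambda a+\mu b)\| .$$
Substitute $(\lambda\bar z,\lambda s)$ for $(\lambda,\mu)$. Since $\|\operatorname{Re}(\lambda p)\|\le K\nu_u(\lambda)$, we obtain
$$\nu_u(\lambda\bar z)+\nu_v(\lambda s)\lesssim\nu_u(\lambda).$$
As $\mathrm iy=x-\bar z$ and $w(z)\le|y|$, the first part of (4.11) follows. The first equation of (4.1) gives
$$(M_{SR})^T\operatorname{Re}(\lambda u_S)=\operatorname{Re}(\lambda\bar zu_R)+\operatorname{Re}(\lambda sv_R)-B^T\operatorname{Re}(\lambda u_R).$$
The right-hand side has norm $\lesssim\nu_u(\lambda)$, so Lemma 2.3 (thin submatrices) gives the second part.

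*Step 5: far shifts.* By (4.8) and (4.10), we have $\operatorname{vol}(U)\lesssim\operatorname{vol}(V)\lesssim\operatorname{vol}(U)$. Using (4.3) as in Step 4, we deduce
$$\begin{aligned}\nu_u(\lambda)+\nu_u(\mu)&\lesssim|\lambda|+|\mu|+\|\operatorname{Re}(\lambda a+\mu p)\|,\\ \nu_v(\lambda)+\nu_v(\mu)&\lesssim|\lambda|+|\mu|+\|\operatorname{Re}(\lambda b+\mu q)\| .\end{aligned}$$
Apply the second inequality to the expressions for $\lambda a$ and $\lambda p$ in (4.7), and the first to the expression for $\lambda q$. This gives
$$\nu_v(\lambda/s)+\nu_v(\lambda z/s)+\nu_v(\lambda\bar z/s)+\nu_v(\lambda\kappa)\lesssim\nu_u(\lambda),\qquad\nu_u(\lambda z/s)\lesssim\nu_v(\lambda).\tag{4.12}$$
Consequently $\nu_u(z/s^2)+\nu_u(z^2/s^2)\lesssim\nu_u(1)$. Subtracting the bounded real parts of the two arguments, we find
$$\nu_u(\mathrm iy/s^2)+\nu_u(2\mathrm ixy/s^2)\lesssim\nu_u(1).$$
Since $w(z)\le C(|y|+|xy|)/s^2$, this proves the first part of (4.11).

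Finally, (4.1) implies $M^Tu-(\bar z/s)Mv=\kappa v$ on $R$. Thus
$$\Gamma\begin{bmatrix}-\operatorname{Re}(\lambda\bar zv_S/s)\\ \operatorname{Re}(\lambda u_S)\end{bmatrix}=\operatorname{Re}(\lambda\kappa v_R)-B^T\operatorname{Re}(\lambda u_R)+B\operatorname{Re}(\lambda\bar zv_R/s).$$
By (4.12) the right-hand side has norm $\lesssim\nu_u(\lambda)$, and Lemma 2.3 again gives the second part. □

We call a real matrix *good* if it satisfies the conclusions of Theorem 4.1. A partial collection of columns is *admissible* if the missing columns can be filled in to give a good matrix. Only finitely many lattice points are relevant in (4.2), so both conditions are semialgebraic and hence measurable. Admissibility lets us use (4.2) while leaving the distribution of the missing columns unchanged.

## 5. Repulsion at a fixed shift

In this section we fix $z$ and write $Y=M-zI$, $d=d(z)$ and $w=w(z)$. We interpret $t/0$ as $\infty$. Let $Y'$ be the $n$-by-$(n-1)$ matrix obtained from $Y$ by deleting a specified column $f$, and denote its singular values by $s_1\ge\dots\ge s_{n-1}$. We call $Y'$ admissible when the corresponding columns of $M$ are. In that case interlacing gives $|s_j-|z||\le K$ for every $j$. Notice that $f=f_0+n^{-1/2}\chi$, with $f_0$ deterministic and $\chi$ independent of $Y'$.

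LEMMA 5.1 (small singular values) If $|z|\le K+1$ and $e^{-L/4}\le r\le1$, then
$$\mathbf P\{s_{n-1}\le r,\ Y'\text{ admissible}\}\lesssim r^2\min\{1,r/w\}^2 .$$

*Proof.* If $s_{n-1}\le r$, some column of $Y'$ is within $\sqrt n\,r$ of the span of the other $n-2$. Fix its index and condition on those $n-2$ columns, which we may assume admissible. Choose orthonormal vectors $u^1,u^2$ orthogonal to them, and let $U$ be the $n$-by-$4$ matrix of their real and imaginary parts. The random part $\chi$ of the selected column must satisfy $\|U^T\chi-b\|_\infty\le\tau$, where $\tau=nr$ and $b$ is fixed.

For $\lambda\in\mathbf C^2$, the vector $u=\lambda_1u^1+\lambda_2u^2$ solves (4.1) with $v=0$, $s=0$ and $|S_0|=2$. By Theorem 4.1 (lattice avoidance), the integrand in $F(U,\tau)$ is at most $e^{-cL^4}$ outside the set
$$\{\lambda:\|\lambda\|\le1/\tau,\ \|\operatorname{Re}u\|+w\|\operatorname{Im}u\|\le n^{C_1}\}.$$
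On this set $\|\lambda\|\lesssim\min\{1/\tau,1/w\}$. The real quadratic form $q(\lambda)=\|\operatorname{Re}u\|^2$ satisfies $q(\lambda)+q(\mathrm i\lambda)=\|\lambda\|^2$, so at least two of its four eigenvalues are at least $1/2$. The set therefore has measure $\lesssim\min\{1/\tau,1/w\}^2$. Now apply (2.2) and sum over the index. The error $e^{-cL^4}$ is smaller than $r^4$ and can be absorbed. □

Now fix $t>0$ and $j<n$. Let $u_0,v_0$ be unit left and right singular vectors of $Y'$ for $s_j$, and put
$$H=\begin{bmatrix}0&Y'\\Y'^*&0\end{bmatrix}.$$
This matrix has $2n-1$ eigenvalues, so we can choose $s\in[s_j,s_j+4nt]$ at distance at least $t$ from all of them. Define $G=(H-sI)^{-1}$, so that $\|G\|\le1/t$, and let $G_{11}$ be its leading $n$-by-$n$ block. We make all these choices measurably in terms of $Y'$ alone.

LEMMA 5.2 (two conditions on a column) Suppose $\sigma_j(Y)-\sigma_{j+1}(Y)\le t$. Then, for some choice of the deleted column $f$,
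$$|u_0^*f|\le2\sqrt n\,t,\qquad|f^*G_{11}f+s|\le50n^3t.\tag{5.1}$$

*Proof.* Let $u,v$ be unit singular vectors of $Y$ for $\sigma=\sigma_j(Y)$. Delete a column $k$ with $|v_k|\ge n^{-1/2}$, and let $v'$ be $v$ without its $k$th entry. By interlacing, $0\le\sigma-s_j\le t$. With $\phi=(u,v')/v_k$ and $h=(f,0)$, the singular vector equations become
$$(H-\sigma I)\phi=-h,\qquad h^*\phi=\sigma,$$
and $\|\phi\|^2\le2n$. Taking the inner product of the first equation with the eigenvector $(u_0,v_0)$ of $H$ gives the first inequality.

Put $\delta=s-\sigma$, so $|\delta|\le4nt$. Then $Gh=-\phi-\delta G\phi$, and hence
$$h^*Gh+s=\delta+\delta\|\phi\|^2+\delta^2\phi^*G\phi .$$
The right-hand side has modulus at most $4nt(1+2n)+32n^3t\le50n^3t$. □

LEMMA 5.3 (conditional probability) Suppose $e^{-L/4}\le t\le n^{-4}$. For every admissible $Y'$, the conditional probability of (5.1) is
$$\lesssim t\,\min\Big\{1,\frac tw\Big\}\min\Big\{1,\frac t{d\min\{s_{n-1},1\}}\Big\}.$$

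*Proof.* For ease of notation, suppose that the last column was deleted. Put $\tau=50n^3t$, $U=[\operatorname{Re}u_0\ \operatorname{Im}u_0]$ and $Q(\chi)=f^*G_{11}f+s$. Then (5.1) implies the event in Lemma 2.2 (adding a condition), for a suitable $b$.

*The linear condition.* For $|\lambda|\le1/\tau$, the pair $\lambda u_0$, $\lambda(v_0,0)$ solves (4.1), with $s_j$ in place of $s$ and $S_0=\{n\}$. By (4.2), the integrand in $F(U,\tau)$ is at most $e^{-cL^4}$ unless
$$\|\operatorname{Re}(\lambda u_0)\|+w\|\operatorname{Im}(\lambda u_0)\|\le n^{C_1}.$$
Such $\lambda$ lie in a disc of radius $\lesssim\min\{1/\tau,1/w\}$. They also lie in a strip of width $\lesssim1$, because $\|U\|\ge1/\sqrt2$. Therefore
$$F(U,\tau)\lesssim t\min\{1,t/w\}.\tag{5.2}$$

*The quadratic condition.* The homogeneous quadratic part of $Q$ is $n^{-1}\chi^T(\operatorname{Re}G_{11})\chi$, where the real part is taken entrywise. Let $J=\{1,\dots,m-1\}$, let $\chi'$ be an independent copy of $\chi$, and let $\zeta$ equal $\chi-\chi'$ on $J$ and zero elsewhere. Apply the Cauchy–Schwarz inequality in the variables $\chi_{J^c}$ and expand the square. For every $a\in\mathbf R^n$ this gives
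$$|\mathbf E\,e^{\mathrm i(\theta Q(\chi)+a^T\chi)}|^2\le\mathbf E_\zeta\Big|\mathbf E_{\chi_{J^c}}\exp\Big(\frac{2\mathrm i\theta}n\,\chi_{J^c}^T(\operatorname{Re}G_{11}\zeta)_{J^c}\Big)\Big|.\tag{5.3}$$

Except with probability $e^{-cm}$, we have $1\le\|\zeta\|\le n$. For such $\zeta$, write $(u,v')=G(\zeta,0)$, so that $u=G_{11}\zeta$ and
$$Y'v'-su=\zeta,\qquad Y'^*u=sv' .$$
Thus $u$ and $v=(v',0)$ solve (4.1) with $S_0=J\cup\{n\}$, and $|s-|z||\le K+1$. Moreover, $s\zeta=(Y'Y'^*-s^2I)u$. Let $M_0$ be $M$ with its last column replaced by zero. In its first $n-1$ rows, the matrix $Y'Y'^*-s^2I$ agrees with
$$M_0M_0^T-x(M_0+M_0^T)+(|z|^2-s^2)I+\mathrm iy(M_0-M_0^T).$$
Since $\|M_0\|\le K$ and $\zeta_n=0$, taking real parts yields
$$s\|\zeta\|\le C(1+|z|)\|\operatorname{Re}u\|+C|y|\,\|\operatorname{Im}u\| .$$
We also have $s/(1+|z|)\ge c\min\{s,1\}$ and $s\ge s_{n-1}$. Hence
$$\|\operatorname{Re}u\|+w\|\operatorname{Im}u\|\ge c\,d\min\{s_{n-1},1\}.\tag{5.4}$$

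If $s_{n-1}=0$, the lemma already follows from (2.2) and (5.2). Otherwise set
$$\Theta=\frac{n^{C_1+2}}{d\min\{s_{n-1},1\}} .$$
Let $\Theta\le|\theta|\le1/\tau$ and $\rho\in[\rho_1,\rho_2]$. The solution $(2\theta\rho/n)(u,v)$ has norm at most $C/t^2\le T$, and by (5.4) it violates the conclusion of (4.2). Consequently
$$\operatorname{dist}\big((2\theta\rho/n)(\operatorname{Re}u)_{J^c}\big)>L^2 .$$
By (2.1) and (5.3), the hypothesis of Lemma 2.2 holds with $\beta=e^{-cL^4}\le t^3$. That lemma and (5.2) complete the proof. □

THEOREM 5.4 (level repulsion) Let $M$ be given by (1.1), with $n$ sufficiently large. For every $z\in\mathbf C$ and $e^{-L/4}\le t\le1$,
$$\mathbf P\{\operatorname{gap}(z)\le t,\ M\text{ good}\}\le n^C\,t\min\Big\{1,\frac t{d(z)}\Big\}\min\Big\{1,\frac t{w(z)}\Big\}.\tag{5.5}$$
For every $0<t\le1$, the probability that $\operatorname{gap}(z)\le t$ is at most the right-hand side of (5.5) plus $\exp(-n^c)$.

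*Proof.* The right-hand side of (5.5) is at least $n^Ct^3$, so we may assume $t\le n^{-4}$. By Lemma 5.2, at the cost of a factor $n^2$ we may fix $j$ and the deleted column, and bound the probability that $Y'$ is admissible and (5.1) holds.

If $|z|>K+1$, admissibility implies $s_{n-1}\ge1$, and Lemma 5.3 gives the result.

If $|z|\le K+1$, the case $s_{n-1}\le t$ contributes $\lesssim t^2\min\{1,t/w\}$ by Lemma 5.1. The same lemma shows that
$$\mathbf E\Big[\frac1{\min\{s_{n-1},1\}};\ s_{n-1}>t,\ Y'\text{ admissible}\Big]\le1+\int_t^1\mathbf P\{s_{n-1}\le r,\ Y'\text{ admissible}\}\frac{dr}{r^2}\lesssim1 .$$
By Lemma 5.3, the case $s_{n-1}>t$ therefore also contributes $\lesssim t^2\min\{1,t/w\}$. Since $t\le\min\{1,t/d\}$, this proves (5.5).

For the last statement, add the probability that $M$ is not good, and use monotonicity in $t$ when $t<e^{-L/4}$. □

## 6. All shifts at once

To treat the whole plane, we identify $z=x+\mathrm iy$ with the point
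$$\omega=(\omega_0,\omega_1,\omega_2)=\frac{(1,x,y)}{\sqrt{1+|z|^2}}$$
of the open unit hemisphere $\omega_0>0$.

LEMMA 6.1 (Lipschitz continuity) If $\|M\|\le K$, then $\operatorname{gap}$ is a Lipschitz function of $\omega$, with a constant depending only on $K$.

*Proof.* For $|z|<2K+2$, the singular values are Lipschitz in $z$, and $z$ is Lipschitz in $\omega$. For $|z|>2K+1$, let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the Hermitian matrix
$$\omega_0M^TM-(\omega_1-\mathrm i\omega_2)M-(\omega_1+\mathrm i\omega_2)M^T .$$
They are bounded Lipschitz functions of $\omega$. With $r=(\omega_1^2+\omega_2^2)^{1/2}$, we have
$$\sigma_j(M-zI)-|z|=\frac{\mu_j}{r+\sqrt{r^2+\omega_0\mu_j}} .\tag{6.1}$$
Here $r\ge1/2$, and the square root equals $\omega_0\sigma_j(M-zI)\ge r/2$. So the right-hand side is locally Lipschitz with a uniform constant. The two regions cover the hemisphere, which is geodesically convex. □

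THEOREM 6.2 (non-crossing) Let $\xi$ be a real subgaussian variable with mean zero and variance one, and let $K_0\ge0$. There are positive constants $C$, $c$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $A$ is a real $n$-by-$n$ matrix with $\|A\|\le K_0$, and that $M=A+n^{-1/2}X$, where the entries of $X$ are independent copies of $\xi$. Then, for $0<t\le1$,
$$\mathbf P\Big\{\inf_{z\in\mathbf C}\operatorname{gap}(z)\le t\Big\}\le n^C\,t\log(2/t)+\exp(-n^c).$$
In particular, with probability at least $1-\exp(-n^c)$, the matrix $M-zI$ has $n$ distinct singular values for every $z\in\mathbf C$.

*Proof.* By monotonicity, and after adjusting the constants, it suffices to consider $e^{-L/4}\le t\le1/3$. Suppose that $M$ is good and the infimum is at most $t$. By Lemma 6.1, we have $\operatorname{gap}\le3t$ on a subset of the hemisphere of area at least $ct^2$. Markov's inequality and Fubini's theorem give
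$$\mathbf P\{\inf\operatorname{gap}\le t,\ M\text{ good}\}\le Ct^{-2}\int\mathbf P\{\operatorname{gap}(z)\le3t,\ M\text{ good}\}\,d\omega .$$
Write $|\omega_2|=\sin\varphi$, with $0\le\varphi<\pi/2$. Up to absolute constant factors, $d(z)$ equals $\cos\varphi$ and $w(z)$ equals $\sin\varphi\cos\varphi$. After integrating out the longitude, the area element is a constant multiple of $\cos\varphi\,d\varphi$. By Theorem 5.4 (level repulsion), the integral is therefore
$$\lesssim\int_0^{\pi/2}t\cdot\frac t{\cos\varphi}\cdot\min\Big\{1,\frac t{\sin\varphi\cos\varphi}\Big\}\cos\varphi\,d\varphi\le Ct^3\log(2/t).$$
Adding the probability that $M$ is not good proves the inequality. The last statement follows on letting $t\to0$. □

Taking $t$ to be an inverse power of $n$, we see that for each $D>0$ there is a $D'$ such that, for large $n$, all gaps at all shifts exceed $n^{-D'}$ with probability at least $1-n^{-D}$. On this event, simplicity at every shift survives any further perturbation of $M$, real or complex, of norm less than $n^{-D'}/2$.

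## 7. Consequences for pseudospectra

Let $\alpha_\epsilon$ denote the largest real part of a point in the $\epsilon$-pseudospectrum of $M$. Burke *et al.* (2003) call a point $z$ *regular* if $\sigma_{\min}(M-zI)$ is simple and its unit left and right singular vectors satisfy $u^*v\ne0$. Their Theorem 5.2 states that the criss-cross iterates converge to $\alpha_\epsilon$ with locally quadratic rate, provided that every rightmost point of the pseudospectrum is regular.

COROLLARY 7.1 (regularity at every level) Under the assumptions of Theorem 6.2, the following hold together with probability at least $1-\exp(-n^c)$.

(a) The function $(x,y)\mapsto\sigma_{\min}(M-(x+\mathrm iy)I)$ is real-analytic off the spectrum of $M$.

(b) For every $\epsilon>0$, every rightmost point of the $\epsilon$-pseudospectrum is regular, so the criss-cross method converges locally quadratically.

*Proof.* Work on the event that all singular values are simple at all shifts. Part (a) follows from analytic perturbation theory for a simple eigenvalue.

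For (b), it remains to show that $u^*v\ne0$ at a rightmost point $z_0$. This is due to Gürbüzbalaban & Overton (2012), and in our setting there is a short argument. The function $g(z)=\epsilon v^*(M-zI)^{-1}u$ is analytic near the half-plane $\operatorname{Re}z\ge\alpha_\epsilon$, where it satisfies $|g|\le1$. It is not constant, and $g(z_0)=1$. If $g-1$ vanished to order two or more at $z_0$, then $\operatorname{Re}g$ would exceed one somewhere in the half-plane. Hence $g'(z_0)=u^*v/\epsilon$ is non-zero. □

Because our estimates are uniform at infinity, they also apply to the Hermitian matrices that determine the field of values.

COROLLARY 7.2 (Hermitian parts) Under the assumptions of Theorem 6.2, let $0<t\le1$.

(a) With probability at least $1-n^Ct\log(2/t)-\exp(-n^c)$, the eigenvalues of $(e^{-\mathrm i\vartheta}M+e^{\mathrm i\vartheta}M^T)/2$ are separated by at least $t$ for every real $\vartheta$.

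(b) The probability that two eigenvalues of $(M+M^T)/2$ differ by less than $t$ is at most $n^Ct^2+\exp(-n^c)$.

*Proof.* By (6.1), as $r\to\infty$ the quantity $\operatorname{gap}(re^{\mathrm i\vartheta})$ tends to the least eigenvalue gap of the matrix in (a). Part (a) now follows from Theorem 6.2. For real $z$ we have $d(z)=1$, so (b) follows from Theorem 5.4 and Fatou's lemma. □

We have not tried to optimize $C$ or $c$, and the value of $n_0$ produced by the proof is very large. The constants depend on $K_0$, so the results cover noise that is an arbitrarily small fixed fraction of $\|A\|$, but not noise that is polynomially small in $n$. Corollary 7.1 verifies the hypothesis of the local convergence theorem; it does not bound the number of iterations before quadratic convergence sets in.
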